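# Identifying nonlinear factors by weight sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear factor models describe many observed features through a few latent factors, which can be interpreted only if they are identifiable. In the sparse variational autoencoder and its multi-study extension, each feature multiplies the factors by its own mask. The result passes through a ReLU network that all features share up to the last layer. Existing theory obtains identifiability from the zeros of the masks. We ask whether the sharing itself identifies the factors, and prove that it does unless the last shared layer is too wide. For almost all weights, the least width at which two factors can be mixed without changing the data distribution equals the number of features that depend on both, up to explicit additive terms. With dense masks, standard normal factors and a sufficiently wide first layer, the threshold is exact: the factors are identifiable up to signs and order if and only if the width is kept below the number of features. Combining the width bound with a sparsest-fit criterion identifies every support pattern in which each factor has enough features, even when factors have identical supports. The results extend to negative-binomial counts and to the separation of shared from study-specific factors.

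## 1 Introduction

Factor models are used to find a few sources of variation behind thousands of measurements. A scientist will want to interpret each source separately. This is justified only if the data distinguish the factors from mixtures of them. For an unrestricted neural decoder they do not, since a rotation of standard normal factors can be absorbed into the first layer (Locatello et al., 2019).

Moran and Krishnan (2026) address this problem for gene expression data from several disease groups. Following Moran et al. (2022), they model the mean of feature $j$ as a function of $w_j\odot z$, where $z$ is the factor vector and $w_j$ is a mask. They prove identifiability when every factor has two proportional anchor features, which depend on no other factor. Two biological processes that act on the same genes fall outside this theory.

Their decoder has more structure than their theorems use. In the theorems, each non-anchor feature has its own arbitrary function, which absorbs the nonzero values of $w_j$. In the implementation, the masks are real-valued and all features use the same hidden layers. Every feature therefore sees the same nonlinearity, stretched along the coordinate axes. *Does this architecture identify the factors on its own, even when the masks have no zeros?*

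In this paper, we answer the question with a threshold on the width of the last shared layer. Let $G_{kl}$ be the number of features that depend on both factors $k$ and $l$. First, an equivalent model that mixes these factors needs width about $G_{kl}$, however deep it is and however wide its other layers are. Second, about that width suffices. Thus overlap between factors, which obstructs arguments based on sparsity, is here the source of identifiability. Third, the two mechanisms together cover all support patterns with enough features per factor, in one study or several.

**Overview.** §1.1 discusses earlier work and §2 defines the models. §3 states the results, first for one study and then for several, and §4 gives examples. Appendix A contains the proofs. Appendix B checks our conditions on the shared network for the architecture of Moran and Krishnan.

### 1.1 Related Work

**Sparse decoders.** Anchor conditions have been weakened in several ways. Kim and Zhou (2026) recover the factor structure from one unique child per factor. Zheng et al. (2022) use a sparsest fit and require that no factor's support contain another's; we borrow their permutation-counting argument. The most permissive support condition we know is that of Zheng et al. (2026), who start from linear identifiability and require pairwise distinct supports. Our results allow all supports to be equal.

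**Piecewise affine decoders.** Kivva et al. (2022) identify injective piecewise affine decoders with Gaussian or Gaussian mixture priors up to an affine map. Our reduction to linear maps adapts their analytic continuation argument. To identify individual factors they need at least two mixture components, and Wu (2026) gives further symmetry-breaking conditions for mixture priors. We remove the remaining rotation for a single isotropic Gaussian. Lopez et al. (2024) identify blocks of shared and group-specific factors, including under count noise with fixed dispersion.

**Other decoder restrictions.** Dense decoders can be identified through additivity (Lachapelle et al., 2023), through orthogonal Jacobian columns with independent non-Gaussian factors (Simon et al., 2026), or through well-spread gradients and a volume criterion (Nguyen and Fu, 2025). Our factors interact, and we impose no orthogonality or spread condition.

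**Diagonal rescaling.** The idea that a family of diagonal rescalings fixes the factor axes goes back to Cattell (1944) and underlies PARAFAC (Harshman, 1970). Reading a ReLU network from the places where it bends is also established (Phuong and Lampert, 2020; Rolnick and Kording, 2020). We combine these ideas in a setting where the competing network has arbitrary size, its bends may cancel, and its hidden units need not correspond to the true ones.

## 2 Methods

### 2.1 Review: The masked decoder

A map is *piecewise affine* if it is continuous and is affine on each chamber of a finite arrangement of affine hyperplanes. For $G$ features and $K$ factors, a *masked decoder* $f:\mathbb R^K\to\mathbb R^G$ has coordinates

$$
f_j(z)=a_j^\top h(w_j\odot z)+c_j^\top(w_j\odot z)+d_j,\qquad j=1,\dots,G. \tag{2.1}
$$

Here $h:\mathbb R^K\to\mathbb R^H$ is piecewise affine. We call $h$ the *trunk* and $H$ the *width*. The decoder of Moran and Krishnan (2026, Appendix B.1), including its skip connection, is (2.1) with

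$$
h(u)=\operatorname{ReLU}\big(U\operatorname{ReLU}(Vu)+b\big),\qquad V\in\mathbb R^{n\times K},\quad U\in\mathbb R^{H\times n}. \tag{2.2}
$$

The Gaussian model is

$$
x=f(z)+\varepsilon,\qquad z\sim p_z,\qquad \varepsilon\sim N(0,\Sigma), \tag{2.3}
$$

where $\varepsilon$ is independent of $z$ and $\Sigma=\operatorname{diag}(\sigma_j^2)$ is unknown. Throughout, factor distributions have mean zero and full support.

Let $W$ have rows $w_j^\top$, and let $\|W\|_0$ count its nonzero entries. The *support* of factor $k$ and the *overlap* of factors $k,l$ are

$$
C_k=\{j:w_{jk}\ne0\},\qquad G_{kl}=|C_k\cap C_l|.
$$

### 2.2 Negative-binomial model

For counts, the features are conditionally independent, with

$$
x_j\mid z,\ell\sim\operatorname{NB}\big(\text{mean}=\ell\operatorname{softplus}(f_j(z)),\ \text{inverse dispersion}=\phi_j\big). \tag{2.4}
$$

The $\phi_j\in(0,\infty)$ are unknown. The library size $\ell$ is either a known positive constant, or is unobserved and independent of $z$ with a given log-normal distribution.

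### 2.3 Multi-study model

With $M\ge2$ studies, the factors are divided into a shared block $S$ of size $K_S$ and study-specific blocks $B_m$ of sizes $K_m$. There is one decoder (2.1) on all these coordinates. In study $m$, the factor vector lies in the coordinate subspace $L_m=\mathbb R^{S\cup B_m}$ and has full support there. Each study is therefore a single-study model with trunk $h|_{L_m}$.

## 3 Identifiability

Fix a true model. An *equivalent solution*, written with hats, is a model of the same form with the same data distribution. Its trunk $\hat h$ may be any piecewise affine map, and its weights need not be generic.

We consider solutions with $\hat K\le K$. Some such restriction is needed, because an extra factor can absorb part of one feature's noise.

### 3.1 Single-Study Model

#### 3.1.1 Gaussian case

Call a finite set $\mathcal V\subset\mathbb R^K$ *oblique* if its vectors have no zero entries and $v_kv'_l\ne v_lv'_k$ for all distinct $v,v'\in\mathcal V$ and all $k\ne l$.

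**Assumption 1 (Trunk non-degeneracy).** (i) The trunk $h$ is affine on the chambers of a finite arrangement whose normals can be taken from an oblique set $\mathcal V$. (ii) It is not affine on any line through the origin.

This holds for almost all $(U,V)$ in (2.2) when $n\ge K$, the biases are nonzero, and at least $K$ of them are positive (Appendix B).

**Assumption 2 (Generic weights).** The nonzero entries of $W$ and the entries of the $a_j,c_j$ avoid a Lebesgue-null set. This set depends only on $h$ and the support of $W$, and is specified in Appendix A.1.

**Assumption 3 (Factor size).** $|C_k|>4K$ for every $k$.

The last assumption is the only one that involves the competing solution. A *patch* is a nonempty, relatively open, convex subset of a hyperplane. A function *bends* on a patch if it is not locally affine at any point of the patch. Let $\kappa(f)$ be the largest number of coordinates of $f$ that bend on one patch.

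**Assumption 4 (Factor distributions).** One of the following holds.

- (a) Both $p_z$ and $p_{\hat z}$ are Gaussian, with arbitrary positive definite covariances.
- (b) The two distributions are otherwise unrestricted, $\hat f$ is injective, and $\kappa(f)+\kappa(\hat f)<\min_k|C_k|-2K$.

Case (a) includes the prior used to fit sparse VAEs. Case (b) allows unknown, dependent, non-Gaussian factors. A decoder without anchors that satisfies Assumptions 1 and 2 has $\kappa(f)\le1$ (Lemma 4). For dense $W$, case (b) therefore admits every injective competitor in which at most $G-2K-2$ features bend together.

**Definition 1 (Wide first layer).** The trunk has a *wide first layer* if, near the origin,
$$h(u)=h(0)+B\operatorname{ReLU}(Vu),$$
where $B$ has no zero column, $V$ has $n\ge12K$ rows, and the entries of $V$ are algebraically independent over $\mathbb Q$. Put $\delta=0$ in this case and $\delta=2K-2$ otherwise.

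The independence condition holds for almost every $V$.

**Theorem 1.** *Consider model (2.3) and an equivalent solution with $\hat K\le K$. Suppose Assumptions 1–4 hold.*

1. *We have $\hat K=K$ and $\hat\Sigma=\Sigma$. There is an invertible matrix $R$ with $\hat f=f\circ R$ and $z\overset d=R\hat z$.*
2. *If the solution mixes factors $k\ne l$, meaning that $R_{kp}R_{lp}\ne0$ for some $p$, then*
$$\hat H\ge G_{kl}-\delta.$$
3. *Conversely, every rotation $R$ of the $(k,l)$ coordinate plane is realized by an equivalent solution of width $G_{kl}+2H$. Every invertible $R$ is realized at width $G$.*

Part 1 is preparatory, and part 2 is the main result. Appendix A.1 proves part 2 in four steps.

1. Restrict the features to a plane spanned by two fitted axes and undo the fitted masks. Modulo affine functions, the resulting functions span at most $\hat H$ dimensions.
2. Apart from at most $2K-2$ exceptional features, each function bends along lines of at least two slopes. In a linear relation among these functions, every slope must occur in two features, so the graph joining features to slopes has a cycle.
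3. Multiplying slope ratios around the cycle cancels the fitted masks. If the solution mixes $k$ and $l$, what remains is a nontrivial equation in the true masks, which genericity excludes.
4. With a wide first layer, exchanging the roles of masks and first-layer weights removes the exceptional features.

**Theorem 2.** *In the setting of Theorem 1, suppose that either*

- *(a) $\hat H<G_{kl}-\delta$ for all $k\ne l$; or*
- *(b) $\|\hat W\|_0\le\|W\|_0$, and $\hat H<|C_l|-\delta$ whenever $C_l\subseteq C_k$ for some $k\ne l$.*

*Then $R$ is a scaled permutation matrix. Thus the decoder and the joint distribution of $(x,z)$ are identified up to the order and scale of the factors. After reordering, $\hat f_j$ depends on $\hat z_k$ exactly when $w_{jk}\ne0$. In case (b), $\hat W$ and $W$ have the same support.*

Case (a) uses no sparsity. The width condition in (b) holds whenever $\hat H<\min_k|C_k|-\delta$, regardless of how the supports intersect.

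**Corollary 1 (Exact threshold).** *Let $z\sim N(0,I_K)$ with $K\ge2$, and let $W$ have no zero entries. Suppose Assumptions 1–3 hold and the trunk has a wide first layer. Among equivalent solutions with $K$ standard normal factors, all those of width less than $G$ recover the factors up to a signed permutation. At width $G$, every orthogonal $R$ occurs.*

**Remark 1.** The proof of Theorem 1(2) also bounds the rank of the readout matrix with rows $\hat a_j^\top$. The trunks in part 3 are piecewise affine and hence computable by ReLU networks (Arora et al., 2018). If a trunk must end in a ReLU, writing $t=\operatorname{ReLU}(t)-\operatorname{ReLU}(-t)$ at most doubles their widths and preserves the readout rank.

#### 3.1.2 Negative-binomial case

**Theorem 3.** *Theorems 1 and 2 and Corollary 1 hold for model (2.4), with $\hat\phi=\phi$ in place of $\hat\Sigma=\Sigma$.*

Appendix A.2 passes to the logarithms of the underlying Poisson intensities, where the library size and the overdispersion become additive noise.

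**Remark 2.** The count theorem of Moran and Krishnan takes library sizes as known. Theorem 3 also covers the latent log-normal library size in their algorithm, with its two hyperparameters fixed.

### 3.2 Multi-Study Model

With several studies, a shared factor can be replaced by one study-specific copy per study. Chandra et al. (2025) call this information switching. Moran and Krishnan define the shared structure by intersecting the supports found in each study, and observe that a sparsity prior should discourage such copies. The next result shows that the sparsest narrow solution recovers both the blocks and the individual factors, without anchors.

**Theorem 4.** *Consider the multi-study model with either likelihood, and put $K_*=\max_m(K_S+K_m)$. Suppose that Assumptions 1, 2 and 4 hold in each study, that the weights also avoid the null set in Appendix A.3, and that $|C_k|>4K_*$ for all $k$. Let a solution, equivalent in every study, satisfy*
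$$
\hat K_S+\hat K_m\le K_S+K_m\quad\text{for all }m,\qquad \hat H<\min_k|C_k|-2K_*+2.
$$
*Then:*

1. *$\|\hat W\|_0\ge\|W\|_0$.*
2. *If equality holds, then $\hat K_S=K_S$ and $\hat K_m=K_m$ for all $m$. The decoder on each $L_m$, the factor distributions and the support of $W$ are identified up to one scaled permutation that preserves every block.*

The proof is in Appendix A.3. It shows that fitted shared factors lie in the true shared subspace, and then counts mask entries across studies.

## 4 Examples

**Neither part of Assumption 1 can be dropped.** Let $W$ be dense and $K\ge2$. The trunk $h(u)=(|u_1|,\dots,|u_K|)$ satisfies (ii) but not (i). Every rotation is then realized at width $K$, using $\hat h(u)=h(Ru)$ and masks of ones. The trunk $h(u)=|u_1+\dots+u_K|$ satisfies (i) but not (ii). Almost every rotation is then realized at width one, using $\hat w_j=R^\top w_j$.

**Sparsity alone is insufficient.** If $C_k=C_l$, the construction for Theorem 1(3) rotates these two factors at width $|C_k|+H$ without changing the support of $W$. The width condition in Theorem 2(b) is therefore sharp up to $H+\delta$ for such pairs.

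**Problem size.** The platelet analysis of Moran and Krishnan uses 5000 genes, hidden layers of at most 256 units, and at most 60 factors per study. At these sizes, the numerical conditions of Theorem 4 hold once every factor affects 375 genes. Some of their estimated gene sets are much smaller, so we do not claim that the theorem applies to that fit.

## 5 Conclusion

Real-valued masks and a shared network are enough to identify nonlinear factors. To mix two factors, a solution must spend about one unit of its last shared layer on each feature that depends on both. A bound on that width therefore separates factors with identical supports and a rotation-invariant distribution.

These results complement the anchor theorems, which allow small factors and decoders that are not piecewise affine. They concern exact equality of distributions. They do not address approximate fits, solutions with surplus factors, or the behavior of the variational algorithm.

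## A Proofs

### A.1 Proofs of Theorems 1 and 2

We first specify the null set in Assumption 2. Let $\mathbb F\subset\mathbb R$ be the countable field generated by the entries of the vectors in $\mathcal V$, of the Jacobians of $h$, and of $B,V$ when Definition 1 applies. We require that

> **(G)** the nonzero entries of $W$ and all entries of the $a_j$ are jointly algebraically independent over $\mathbb F$.

This excludes countably many zero sets of nonzero polynomials. We also exclude the null sets of Lemma 1 with $L=L'=\mathbb R^K$, for all eligible $T$. For a set $T$ of features, write $f_T=(f_j)_{j\in T}$.

Two elementary facts will be used repeatedly.

**(F1)** Across a facet with normal $\nu$, the Jacobian of a piecewise affine map jumps by $\lambda\nu^\top$ for some vector $\lambda$. If all jumps annihilate a vector $u$, the derivative along $u$ is the same on every chamber. By continuity, the map is then affine on every line parallel to $u$.

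**(F2)** Suppose a finite set $X$ is algebraically independent over a field, and $\mathbb E$ is obtained by adjoining $d$ numbers to that field. Then $\mathbb E(X)$ has transcendence degree at least $|X|-d$ over $\mathbb E$. Hence some subset of $X$ omitting at most $d$ elements is algebraically independent over $\mathbb E$.

The first lemma is the usual embedding argument (compare Sauer et al., 1991).

**Lemma 1.** *Let $L,L'$ be subspaces of the factor space of dimension at most $K$, and let $|T\cap C_k|>2K$ for all $k$. For almost all weights, $f_T(z)=f_T(z')$ with $z\in L$ and $z'\in L'$ implies $z=z'$.*

*Proof.* Fix $k$ and all weights except $(c_{jk})_{j\in T\cap C_k}$. Write $f_j(z)=c_{jk}w_{jk}z_k+\tilde f_j(z)$. If $f_T(z)=f_T(z')$ and $z_k\ne z'_k$, then
$$
c_{jk}=-\frac{\tilde f_j(z)-\tilde f_j(z')}{w_{jk}(z_k-z'_k)},\qquad j\in T\cap C_k.
$$
The right side is a locally Lipschitz map from a space of dimension at most $2K$ to one of larger dimension, so its image is null. The set of bad weights is $\sigma$-compact, hence measurable. Apply Fubini's theorem and take a union over $k$. ∎

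The next lemma replaces the rank count of Anderson and Rubin (1956) by a dimension count.

**Lemma 2.** *Let $\eta$ be a smooth diffeomorphism of $\mathbb R$, applied coordinatewise, and let $A,\hat A$ be disjoint sets of features. Let the random vector $\omega$ be independent of $z$, vanish outside $A$, and have a support with nonempty interior in $\mathbb R^A$. Assume the same of $\hat\omega,\hat z,\hat A$. If $\hat K\le K$ and*
$$
\eta(f(z))+\omega\overset d=\eta(\hat f(\hat z))+\hat\omega,
$$
*then $A=\hat A=\emptyset$ and $\hat K=K$.*

*Proof.* Let $T$ be the complement of $A\cup\hat A$. The image of a piecewise affine map is a finite union of polyhedra, and so is closed. Comparing the supports of the $T$-marginals gives $f_T(\mathbb R^K)=\hat f_T(\mathbb R^{\hat K})$. Let $d$ be the dimension of this set, with $d=0$ if $T$ is empty.

Consider the support of the $(A\cup T)$-marginal. From the right side, its Hausdorff dimension is at most $\hat K$. On a chamber where $f_T$ has rank $d$, the map
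$$
(z,\omega_A)\mapsto\big(\eta(f_A(z))+\omega_A,\ \eta(f_T(z))\big)
$$
is smooth of rank $|A|+d$. From the left side, the dimension is therefore at least $|A|+d$. Together with the symmetric argument, this gives
$$
|A|+d\le\hat K\le K,\qquad |\hat A|+d\le K.
$$
Thus $T$ omits at most $2K$ features. By Assumption 3 and Lemma 1, $f_T$ is injective, so $d=K$. The two inequalities give the claim. ∎

**Lemma 3.** *Suppose $\hat K=K$, $f(z)\overset d=\hat f(\hat z)$, and Assumption 4 holds. Then $\hat f=f\circ R$ and $z\overset d=R\hat z$ for an invertible matrix $R$.*

*Proof.* The two decoders have the same image, and $f$ is injective. Define $g=f^{-1}\circ\hat f$, so that $g(\hat z)\overset d=z$. For closed chambers $\Omega$ of $f$ and $\hat\Omega$ of $\hat f$, the map $g$ is affine on the closed polyhedron $\hat\Omega\cap\hat f^{-1}(f(\Omega))$. These polyhedra cover $\mathbb R^K$, so $g$ is piecewise affine. It suffices to prove that $g$ is affine: zero means then make it linear, and full support makes it invertible.

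*Case (a).* After linear changes of coordinates, both distributions are standard normal. Write $g(u)=M_iu+\mu_i$ on its open chambers $\Omega_i$. Each $M_i$ is invertible, since otherwise $g(\hat z)$ would give positive mass to a hyperplane. The density of $g(\hat z)$ is
$$
\sum_i \mathbf 1_{g(\Omega_i)}(y)\,N(y;\mu_i,M_iM_i^\top).
$$
Fix $i$ and choose a ball in $g(\Omega_i)$ that avoids the boundaries of all the images. On this ball, the standard normal density equals a fixed sum of Gaussian densities that includes the $i$th. By analyticity, the identity holds everywhere. Integrating shows that the sum has one term, so $M_i$ is orthogonal.

Each coordinate of $g$ now satisfies $\operatorname{Var}g_k(\hat z)=1=\mathbb E\|\nabla g_k(\hat z)\|^2$. For a Lipschitz function $\varphi$ of a standard normal vector, the Gaussian Poincaré inequality gives $\operatorname{Var}\varphi\le\mathbb E\|\nabla\varphi\|^2$, with equality only for affine $\varphi$ (Chen, 1982). Hence $g$ is affine.

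*Case (b).* Here $g$ is injective. If it is not affine, it bends on some patch $\tau$. Shrink $\tau$ so that $g(\tau)$ is a patch, each $\hat f_j$ either bends on $\tau$ or is locally affine along it, and the same alternative holds for each $f_j$ on $g(\tau)$.

Let $T$ consist of the features that bend in neither decoder. Then $|T\cap C_k|\ge|C_k|-\kappa(f)-\kappa(\hat f)>2K$, so $f_T$ is injective. Near a point of $\tau$, we have $f_T\circ g=\hat f_T$ with both $f_T$ and $\hat f_T$ locally affine. Thus $g$ is locally affine there, a contradiction. ∎

**Lemma 4.** *The function $f_j$ is constant along all lines parallel to $u$ if and only if $w_j\odot u=0$. Consequently, if $\hat f=f\circ R$, then*
$$
R_{kp}\ne0\quad\Longrightarrow\quad C_k\subseteq\hat C_p. \tag{A.1}
$$
*Moreover, two coordinates of $f$ can bend on a common patch only if both depend on the same single factor.*

*Proof.* One direction of the first claim is immediate. For the other, we may assume $w_j\ne0$. Let $\chi(z)=h(w_j\odot z)$. Its Jacobian jumps are $\lambda\nu^\top$, with $\nu=w_j\odot v$ for some $v\in\mathcal V$ and $\lambda\in\mathbb F(w_j)^H$. If $f_j$ is constant along $u$, then $(a_j^\top\lambda)(\nu^\top u)=0$ for every jump. By (G), $a_j^\top\lambda\ne0$ whenever $\lambda\ne0$. Thus all jumps of $\chi$ annihilate $u$. By (F1), $h$ is affine on $\mathbb R(w_j\odot u)$, and Assumption 1(ii) gives $w_j\odot u=0$.

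If $\hat w_{jp}=0$, then $f_j$ is constant along column $p$ of $R$. Hence $w_{jk}R_{kp}=0$, which proves (A.1).

Finally, if distinct features $i,j$ bend on one patch, then $w_i\odot v$ and $w_j\odot v'$ are proportional for some $v,v'\in\mathcal V$. The masks therefore have the same support. If it contains $k\ne l$, then $w_{ik}w_{jl}v_kv'_l=w_{il}w_{jk}v_lv'_k$, contrary to (G). ∎

We now turn to the width bound. Fix $k\ne l$ and any $r,s\in\mathbb R^K$ with

$$
r_kr_l\,(r_ks_l-r_ls_k)\ne0. \tag{A.2}
$$

For any nonzero reals $\alpha_j,\beta_j$, define functions on the plane by

$$
\psi_j(y_1,y_2)=f_j(\alpha_jy_1r+\beta_jy_2s),\qquad j\in C_k\cap C_l. \tag{A.3}
$$

All of $r,s,\alpha_j,\beta_j$ may depend on the true weights. By rescaling the $\alpha_j$ and $\beta_j$, we may assume that $r$ and $s$ each have an entry equal to one. Then $\mathbb E=\mathbb F(r,s)$ is obtained by adjoining $2K-2$ numbers. By (G) and (F2), there is a set

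$$
J\subseteq C_k\cap C_l,\qquad |J|\ge G_{kl}-(2K-2),
$$

such that the nonzero entries of $w_j$ and the entries of $a_j$, over all $j\in J$, are jointly algebraically independent over $\mathbb E$. Put

$$
t_j=-\frac{\alpha_j}{\beta_j},\qquad \rho(w,v)=\frac{\sum_iw_iv_ir_i}{\sum_iw_iv_is_i}.
$$

In the plane of (A.3), a hyperplane of the trunk with normal $v$ gives a line of slope $t_j\rho(w_j,v)$ for feature $j$. Note that $\rho$ is symmetric in its two arguments.

**Lemma 5.**

1. *Let $\xi$ be a vector of indeterminates, in which entries other than $\xi_k,\xi_l$ may be replaced by zero. Let $v,v'\in\mathbb R^K$ have nonzero entries at $k$ and $l$. Then $\rho(\xi,v)$ is a nonconstant rational function. If $v_kv'_l\ne v_lv'_k$, so is $\rho(\xi,v)/\rho(\xi,v')$.*
2. *Let $\mathcal U\subset\mathbb F^K$ be oblique. For each $j\in J$, the numbers $t_j\rho(w_j,v)$, $v\in\mathcal U$, are finite, nonzero and distinct. The bipartite graph that joins each $j\in J$ to these numbers is a forest.*

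*Proof.* Let $P_v,Q_v$ be the numerator and denominator of $\rho(\xi,v)$. They are nonzero, nonproportional linear forms, because their coefficients at $k,l$ have determinant $v_kv_l(r_ks_l-r_ls_k)\ne0$. The corresponding determinant for $P_v,P_{v'}$ is $r_kr_l(v_kv'_l-v_lv'_k)$. When this is nonzero, the irreducible polynomial $P_v$ does not divide $Q_vP_{v'}$. Hence $P_vQ_{v'}/(Q_vP_{v'})$ is nonconstant. This proves part 1.

The first claim of part 2 follows from part 1 and algebraic independence over $\mathbb E$. Suppose the graph has a cycle through distinct features $j_1,\dots,j_m$ and distinct numbers $\tau_1,\dots,\tau_m$. Label it so that $j_i$ is adjacent to $\tau_{i-1}$ and $\tau_i$, with $\tau_0=\tau_m$. For suitable $v^{(i)}\ne v'^{(i)}$ in $\mathcal U$,
$$
1=\prod_{i=1}^m\frac{\tau_i}{\tau_{i-1}}
=\prod_{i=1}^m\frac{\rho(w_{j_i},v^{(i)})}{\rho(w_{j_i},v'^{(i)})}.
$$
Every $t_j$ has cancelled. By part 1, the last expression is a product of nonconstant rational functions over $\mathbb E$ in disjoint sets of variables. Such a product is nonconstant, so it cannot equal one at an algebraically independent point. ∎

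**Lemma 6.** *The functions $\psi_j$, $j\in J$, are linearly independent modulo affine functions.*

*Proof.* Fix $j\in J$ and let
$$\chi_j(y)=h\big(\alpha_jy_1\,w_j\odot r+\beta_jy_2\,w_j\odot s\big).$$
This map is affine on the cells of a line arrangement with slopes $t_j\rho(w_j,v)$, $v\in\mathcal V$. By (A.2), the vectors $w_j\odot r$ and $w_j\odot s$ are linearly independent. If $\chi_j$ bent along segments of at most one slope, (F1) would make $h$ affine on a line through the origin. Hence it bends along segments of at least two slopes.

After division by $\alpha_j$ and $\beta_j$ respectively, the two columns of each Jacobian jump of $\chi_j$ have entries in $\mathbb E(w_j)$. The entries of $a_j$ are algebraically independent over this field, so $a_j^\top$ annihilates no nonzero jump. Therefore $\psi_j$ also bends along segments of at least two slopes. Let $N_j$ be the set of its bending slopes.

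Suppose $\sum_{j\in J_0}\gamma_j\psi_j$ is affine, where $\emptyset\ne J_0\subseteq J$ and all $\gamma_j\ne0$. Each slope in $N_j$, $j\in J_0$, must belong to $N_i$ for some other $i\in J_0$. Otherwise, at a general point of a segment with that slope, $\psi_j$ would be the only summand that is not locally affine.

The graph joining each $j\in J_0$ to $N_j$ is thus finite with minimum degree at least two. It contains a cycle, contrary to Lemma 5. ∎

**Lemma 7.** *If the trunk has a wide first layer, then all the functions $\psi_j$, $j\in C_k\cap C_l$, are linearly independent modulo affine functions.*

*Proof.* Let $v^{(1)},\dots,v^{(n)}$ be the rows of $V$, which form an oblique set. Near the origin and modulo affine functions,
$$
\psi_j(y)=\frac12\sum_{i=1}^n(a_j^\top B_{\cdot i})\,
\big|\langle w_j\odot v^{(i)},\ \alpha_jy_1r+\beta_jy_2s\rangle\big|.
$$
All coefficients $a_j^\top B_{\cdot i}$ are nonzero by (G).

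Suppose there is a relation with nonzero coefficients on a nonempty set $J_0\subseteq C_k\cap C_l$. Call each pair $(j,i)\in J_0\times\{1,\dots,n\}$ a *term*. When its linear form is nonzero, the *slope* of a term is that of the line on which the form vanishes. For the relation to hold, every such slope must occur in at least two terms.

*Step 1: the relation involves few features.* Let $m=|J_0\cap J|$ and suppose $m\ge1$. By Lemma 5, these features and their slopes form a forest with $mn$ edges. It has at least $mn-m+1$ slope vertices. Counting edges, the number of slope vertices of degree one is at least
$$2(mn-m+1)-mn=m(n-2)+2.$$
Each of these slopes must also occur among the at most $(2K-2)n$ terms with $j\notin J$. Since
$$(2K-1)(n-2)-(2K-2)n=n-4K+2>0,$$
we obtain $m\le2K-2$. Thus $|J_0|\le4K-4$, which also holds when $m=0$.

*Step 2: exchange the masks and the first layer.* By (G) and Definition 1, the entries of $V$ are algebraically independent over $\mathbb Q(W)$. Adjoin $r$, $s$ and $(t_j)_{j\in J_0}$ to this field, which takes at most $6K-6$ numbers. By (F2), there is a set $I$ of at least $n-(6K-6)$ rows whose entries remain algebraically independent over the enlarged field.

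We claim that the slopes $t_j\rho(v^{(i)},w_j)$, $(j,i)\in J_0\times I$, are distinct. By Lemma 5(1), each is a nonconstant rational function of its row $v^{(i)}$. So slopes from different rows differ. For one row and features $j\ne j'$, condition (G) gives $w_{jk}w_{j'l}\ne w_{jl}w_{j'k}$. The ratio of the two slopes is then nonconstant by Lemma 5(1), so they differ as well.

Each of these $|J_0||I|$ slopes must occur in a term with $i\notin I$. Hence $|I|\le n-|I|\le6K-6$. This gives $n\le12K-12$, contrary to Definition 1. ∎

We can now assemble the theorems.

*Proof of Theorem 1.* **Part 1.** Divide the characteristic function of $x$ by that of the centered Gaussian with diagonal variances $\min(\sigma_j^2,\hat\sigma_j^2)$. Lemma 2 applies with $\eta$ the identity, $A=\{j:\sigma_j>\hat\sigma_j\}$ and $\hat A=\{j:\sigma_j<\hat\sigma_j\}$. It gives $\hat\Sigma=\Sigma$, $\hat K=K$ and $f(z)\overset d=\hat f(\hat z)$. Now apply Lemma 3.

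**Part 2.** Let $r$ be column $p$ of $R$. Rows $k,l$ of $R$ are linearly independent, so another column $s$, say column $q$, satisfies (A.2). For $j\in C_k\cap C_l$, (A.1) gives $\hat w_{jp}\hat w_{jq}\ne0$. Take $\alpha_j=1/\hat w_{jp}$ and $\beta_j=1/\hat w_{jq}$. With $e_p,e_q$ the coordinate vectors,
$$
\psi_j(y)=\hat f_j(\alpha_jy_1e_p+\beta_jy_2e_q)
=\hat a_j^\top\hat h(y_1e_p+y_2e_q)+\text{an affine function}.
$$
Modulo affine functions, the $\psi_j$ therefore span a space whose dimension is at most the rank of the readout matrix, and hence at most $\hat H$. By Lemmas 6 and 7, this dimension is at least $G_{kl}-\delta$.

**Part 3.** Take $\hat z=R^{-1}z$ and keep the noise. For general $R$, use masks of ones, the trunk $\hat h=f\circ R$, the readouts $\hat a_j=e_j$, and no affine terms. This has width $G$.

Now let $R$ rotate the $(k,l)$ plane. Let $\Pi_k$ be the linear map that puts $u_k+u_l$ in coordinate $k$, puts zero in coordinate $l$, and fixes the other coordinates. Define $\Pi_l$ symmetrically, and set
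$$
\hat h(u)=\big(h(\Pi_ku),\ h(\Pi_lu),\ (f_j(Ru))_{j\in C_k\cap C_l}\big).
$$

- If $w_{jl}=0$, put $(\hat w_{jk},\hat w_{jl})=w_{jk}(R_{kk},R_{kl})$ and keep the other mask entries. Then $\Pi_k(\hat w_j\odot\hat z)=w_j\odot R\hat z$. Read the first block with $a_j$, and take $\hat c_j=\Pi_k^\top c_j$ and $\hat d_j=d_j$.
- If $w_{jk}=0\ne w_{jl}$, use the second block in the same way.
- If $j\in C_k\cap C_l$, let $\hat w_j$ be the indicator of the support of $w_j$. Read coordinate $j$ of the third block, with no affine terms.

In each case $\hat f_j=f_j\circ R$, and the width is $2H+G_{kl}$. When $C_k=C_l$, the second block is unused and the support of $W$ is unchanged, as claimed in §4. ∎

*Proof of Theorem 2.* In case (a), Theorem 1(2) shows that no column of $R$ has two nonzero entries. Since $R$ is invertible, it is a scaled permutation.

In case (b), choose a permutation $\pi$ with $R_{k,\pi(k)}\ne0$ for all $k$, which exists because $\det R\ne0$. By (A.1), $C_k\subseteq\hat C_{\pi(k)}$. The inequality $\|\hat W\|_0\le\|W\|_0$ forces equality for every $k$. Suppose $R_{l,\pi(k)}\ne0$ for some $l\ne k$. Then (A.1) gives $C_l\subseteq\hat C_{\pi(k)}=C_k$, so $G_{kl}=|C_l|$. Theorem 1(2) yields $\hat H\ge|C_l|-\delta$, a contradiction.

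In both cases, Lemma 4 determines the factors on which each $\hat f_j$ depends. ∎

Corollary 1 follows from Theorem 2(a) and Theorem 1(3), since $G_{kl}=G$, $\delta=0$ and $RR^\top=I$.

### A.2 Proof of Theorem 3

Represent the counts as conditionally independent Poisson variables with intensities
$$\Lambda_j=\ell\operatorname{softplus}(f_j(z))\,Y_j,$$
where the $Y_j$ are independent gamma variables with shape and rate $\phi_j$. For $t\in(0,1)^G$,
$$\mathbb E\prod_j(1-t_j)^{x_j}=\mathbb E\,e^{-t^\top\Lambda}.$$
A Laplace transform is determined by its values on an open set, so the data determine the distribution of
$$
\log\Lambda=(\log\ell)\mathbf 1+\eta(f(z))+\log Y.
$$
Here $\eta=\log\circ\operatorname{softplus}$ is a smooth diffeomorphism of $\mathbb R$. The first summand has the same nonvanishing characteristic function in both solutions, so it can be cancelled.

Write $Y^{(\phi)}$ for a gamma variable with shape and rate $\phi$. The characteristic function of $\log Y^{(\phi)}$ is $\phi^{-it}\Gamma(\phi+it)/\Gamma(\phi)$, which never vanishes. For $\phi<\phi'$, the beta–gamma identity gives
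$$
\log Y^{(\phi)}\overset d=\log Y^{(\phi')}+\log D+\log(\phi'/\phi),
$$
with $D\sim\operatorname{Beta}(\phi,\phi'-\phi)$ independent of $Y^{(\phi')}$.

In coordinate $j$, cancel the log-gamma noise with parameter $\max(\phi_j,\hat\phi_j)$. Lemma 2 then applies with $A=\{j:\phi_j<\hat\phi_j\}$ and $\hat A=\{j:\phi_j>\hat\phi_j\}$. Hence $\hat\phi=\phi$, $\hat K=K$ and $f(z)\overset d=\hat f(\hat z)$. The rest of Appendix A.1 does not involve the likelihood. ∎

### A.3 Proof of Theorem 4

Exclude the null sets of Lemma 1 for every pair $L_m,L_{m'}$, with $K_*$ in place of $K$ and $T$ the set of all features. Then $f$ is injective on $\bigcup_mL_m$.

By Theorem 1 or 3, $\hat K_S+\hat K_m=K_S+K_m$, and there are linear isomorphisms $R_m:\hat L_m\to L_m$ with $\hat f=f\circ R_m$ on $\hat L_m$. For $p\in\hat S$, we have $f(R_me_p)=\hat f(e_p)$ for every $m$. By injectivity, $R_me_p$ does not depend on $m$. It therefore lies in $\bigcap_mL_m=\mathbb R^S$.

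Choose bijections $\pi_m:S\cup B_m\to\hat S\cup\hat B_m$ with $(R_m)_{k,\pi_m(k)}\ne0$. The preceding paragraph gives $B_m\subseteq\pi_m^{-1}(\hat B_m)$. Count the fitted shared columns with study 1 and apply (A.1):

$$
\|\hat W\|_0\ \ge\ \sum_{k\in S\cup B_1}|C_k|+\sum_{m=2}^M\ \sum_{k\in\pi_m^{-1}(\hat B_m)}|C_k|\ \ge\ \|W\|_0 .
$$

This proves part 1.

Suppose equality holds. Equality in the second step gives $\pi_m^{-1}(\hat B_m)=B_m$ for $m\ge2$. Hence $\hat K_S=K_S$, and all block sizes agree.

Equality in the first step gives $\hat C_p=C_k$ for every fitted column $p$ and the true column $k$ matched to it in the count. If that column of $R_m$ had another nonzero entry, in row $l$, then (A.1) would give $C_l\subseteq C_k$. Theorem 1(2) would imply $\hat H\ge|C_l|-2K_*+2$, which is excluded.

Thus every $R_m$ is a scaled permutation. These maps agree on $\hat S$ and carry it onto $S$, so they carry each $\hat B_m$ onto $B_m$. Together they form one block-preserving scaled permutation, under which the supports agree. ∎

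## B Architecture

**Proposition 1.** *In (2.2), let $n\ge K$, and let $b$ have no zero entries and at least $K$ positive entries. For almost all $(U,V)$, Assumption 1 holds. If $n\ge12K$, the trunk also has a wide first layer for almost all $(U,V)$.*

*Proof.* The map $y\mapsto\operatorname{ReLU}(U\operatorname{ReLU}(y)+b)$ is affine on the chambers of an arrangement in $\mathbb R^n$. Its normals are the coordinate vectors and the nonzero vectors $U_{i\cdot}\odot\sigma$, $\sigma\in\{0,1\}^n$. Keep one normal $\nu$ from each direction. The corresponding normals for $h$ are the vectors $V^\top\nu$. Their entries, and the $2\times2$ minors of any two of them, are nonzero polynomials in $V$. This proves Assumption 1(i) for each $U$ and almost all $V$.

Near the origin, $h(u)=h(0)+B\operatorname{ReLU}(Vu)$, where $B$ is $U$ with the rows of negative bias set to zero. If $h$ is affine on the line through a unit vector $u$, then for small $t>0$,
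$$
0=h(tu)+h(-tu)-2h(0)=t\,B|Vu|,
$$
with the absolute value taken coordinatewise. Fix $V$ of rank $K$, so that $|Vu|\ne0$. For each $u$, this equation imposes at least $K$ independent linear conditions on $U$. Since $u$ ranges over a sphere of dimension $K-1$, the bad matrices $U$ form a semialgebraic set of positive codimension. This proves Assumption 1(ii). Both exceptional sets are semialgebraic in $(U,V)$, so Fubini's theorem applies.

Finally, for almost all $(U,V)$, the matrix $B$ has no zero column and the entries of $V$ are algebraically independent over $\mathbb Q$. This gives Definition 1 when $n\ge12K$. ∎
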